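# A Short Proof of the Decomposition Theorem for the Global Cardinality Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quimper, van Beek, López-Ortiz, Golynski, and Sadjad showed that a global cardinality constraint (*gcc*) can be made bounds or domain consistent by propagating its upper bounds on occurrences once and then its lower bounds once. We derive this theorem, and the accompanying characterization of supports, from a single step that changes the value of one variable. The proof uses no Hall sets, flows, or alternating paths, and it allows arbitrary finite domains. We also give a short proof that bounds consistency can be enforced in time $O(t+n)$, where $n$ is the number of variables and $t$ is the time to sort their bounds. As in the original work, this time bound is for interval domains on a random access machine, after a one-time preprocessing linear in the number of values.

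## 1 Introduction

A constraint solver reduces its search space by removing values that cannot take part in a solution of some constraint. The procedures that do this are called propagators. We consider propagators for the global cardinality constraint (*gcc*), which restricts how often each value may be used. It is the conjunction of an upper bound constraint (*ubc*) and a lower bound constraint (*lbc*).

Régin [11] enforced domain consistency of the *gcc* with network flows. Katriel and Thiel [6] enforced bounds consistency with matchings and strongly connected components. Quimper et al. [10] proved that the two halves of the constraint can be handled separately. Their decomposition theorem [10, Theorems 1–3] says that a value is supported in the *gcc* exactly when it is supported in both halves, and that one run of a *ubc* propagator followed by one run of an *lbc* propagator suffices. It is the basis of their $O(t+n)$ algorithm, and later work on encodings of the *gcc* builds on their analysis [1]. The proof uses Hall's theorem twice, four kinds of sets of values, a bipartition of the values, and two chains of counting inequalities.

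The statement about supports can also be obtained from classical results: the theorem of Mendelsohn and Dulmage on combining two matchings [9], or that of Ford and Fulkerson on restricted representatives [2]. This route requires matching or flow theory, and a statement about fixed domains does not by itself settle what happens when bounds move. Indeed, the order of the two propagators can matter (Example 2).

In this paper we prove the whole decomposition theorem directly. We take a solution of the *lbc* that is as close as possible to a solution of the *ubc*. Choosing a closest solution is a standard device in matching and matroid theory, and our Lemma 1 is an elementary form of the Mendelsohn–Dulmage exchange. The observation that shortens the proof is that a variable assigned to an overused value is one that the *lbc* propagator cannot have pruned.

Section 3 contains the complete proof. Section 4 recovers the $O(t+n)$ bound for interval domains, using no outside result except a union-find data structure. We do not revisit the experiments of [10] or its separate running-time bound for domain consistency.

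## 2 Background

Let $X=\{x_1,\dots,x_n\}$ be a set of variables and $D=[1,d]$ a set of values, where interval notation refers to integers. Each variable $x$ has a nonempty domain $dom(x)\subseteq D$. A *tuple* is a map $f:X\to D$. We write $f[y\leftarrow w]$ for the tuple obtained from $f$ by giving $y$ the value $w$. The *distance* between two tuples is the number of variables on which they differ.

Each value $v$ has integer bounds $0\le l_v\le u_v$. A tuple satisfies the *ubc* if it uses every $v$ at most $u_v$ times, the *lbc* if it uses every $v$ at least $l_v$ times, and the *gcc* if it does both.

The following terms let us treat the two forms of consistency together.

**Support** For domain consistency, a tuple $f$ is *admissible* if $f(x)\in dom(x)$ for all $x$. For bounds consistency, it is admissible if $\min dom(x)\le f(x)\le\max dom(x)$ for all $x$. A *solution* of a constraint is an admissible tuple that satisfies it. A *support* for $(x,a)$ is a solution with $f(x)=a$.

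**Local Consistency** The *tested* values of $x$ are all of $dom(x)$ for domain consistency, and its minimum and maximum for bounds consistency. A constraint is *locally consistent* if every tested value of every variable has a support.

**Propagator** A propagator for a constraint removes only values that have no support under the current domains. It stops with the constraint locally consistent, or *fails* by emptying a domain.

Domains only shrink, so a tuple that is admissible at some moment was admissible at all earlier moments.

*Example 1* (from [10]). Let $x_1,\dots,x_6$ have domains $[2,2]$, $[1,2]$, $[2,3]$, $[2,3]$, $[1,4]$, $[3,4]$, with $l=(1,1,1,2)$ and $u=(3,3,3,3)$. The value 4 needs both $x_5$ and $x_6$, and then the value 1 needs $x_2$.

## 3 Local Consistency of the *gcc*

Both parts of the decomposition theorem follow from one lemma.

**Lemma 1.** *Suppose that $f$ satisfies the ubc, and that $g$ satisfies the lbc but not the ubc. Then there is a variable $y$ with $g(y)\ne f(y)$ such that $g[y\leftarrow w]$ satisfies the lbc for every $w\in D$.*

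*Proof.* Some value $v$ is used more than $u_v$ times by $g$, and hence more often by $g$ than by $f$. Choose $y$ with $g(y)=v\ne f(y)$. Changing $y$ leaves at least $u_v\ge l_v$ uses of $v$ and lowers no other count. □

### 3.1 Supports

Let $U(x)$, $L(x)$, and $G(x)$ be the sets of values that $x$ takes in the solutions of the *ubc*, the *lbc*, and the *gcc*, respectively.

**Theorem 1.** *For every variable $x$, either $G(x)=U(x)$ or $G(x)=L(x)$. In particular, $G(x)=U(x)\cap L(x)$: a value has a support in the gcc if and only if it has supports in the ubc and in the lbc.*

*Proof.* Clearly $G(x)\subseteq U(x)\cap L(x)$. Suppose that there are $a\in U(x)\setminus G(x)$ and $b\in L(x)\setminus G(x)$. Let $f$ be a *ubc* support for $(x,a)$. Among the *lbc* solutions with $g(x)\in\{a,b\}$, choose $g$ closest to $f$. Since $a,b\notin G(x)$, the tuple $g$ violates the *ubc*. With $y$ as in Lemma 1, $g[y\leftarrow f(y)]$ is another such solution and is closer to $f$, a contradiction. □

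### 3.2 One Iteration Suffices

Let $\mathcal A$ and $\mathcal B$ be propagators for the *ubc* and the *lbc*, respectively, both for bounds consistency or both for domain consistency.

**Theorem 2.** *Running $\mathcal A$ once and then $\mathcal B$ once is a propagator for the gcc.*

*Proof.* A value with no support in one half has none in the *gcc*, so every removal is justified. Suppose that neither run fails, and let $a$ be a tested value of $x$ in the final domains. We find a *gcc* support for $(x,a)$.

Call a variable *untouched* if $\mathcal B$ did not change its domain. Let $f$ be a *ubc* solution for the domains left by $\mathcal A$. If $x$ is untouched, then $a$ was already a tested value in those domains, and we choose $f$ with $f(x)=a$. Among the *lbc* supports for $(x,a)$ in the final domains, choose $g$ closest to $f$.

Suppose that $g$ violates the *ubc*, and take $y$ from Lemma 1. Throughout the run of $\mathcal B$, every value $w$ in the domain of $y$ had the support $g[y\leftarrow w]$. Hence $y$ is untouched, and so $g[y\leftarrow f(y)]$ is admissible in the final domains. Moreover $y\ne x$, because an untouched $x$ has $f(x)=a=g(x)$. Thus $g[y\leftarrow f(y)]$ is an *lbc* support for $(x,a)$ that is closer to $f$, a contradiction. Therefore $g$ satisfies the *gcc*. □

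This completes the proof of the decomposition theorem. Theorem 1 contains Theorem 3 of [10]. By Theorem 2, if neither run fails, the *ubc* is still locally consistent after $\mathcal B$, which is Theorem 2 of [10]. In particular, it has a solution. So no set $S$ of values contains more than $\sum_{v\in S}u_v$ of the domains (read as intervals for bounds consistency), which is Theorem 1 of [10].

*Example 2.* For bounds consistency on domains with holes, the order cannot be reversed. Let $x,y,z$ have domains $\{1,3\}$, $\{1\}$, $\{2,3\}$, with $l=(0,1,0)$ and $u=(1,2,2)$. If $\mathcal B$ runs first, it removes nothing. Then $\mathcal A$ removes only the value 1 of $x$, after which $(z,3)$ has no *lbc* support.

## 4 Bounds Consistency

In this section, as in [10, Section 4], the domains are intervals $dom(x_i)=[a_i,b_i]$. We number the variables so that $b_1\le\dots\le b_n$. We compute $\min U(x_i)$ and $\min L(x_i)$; the maxima are found by reversing the order of $D$.

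One sweep serves both constraints. It combines greedy matching in convex bipartite graphs [4, 7] with the marking of Hall intervals from [8], both of which are also used in [10]. Each value $v$ has a capacity $c_v$ and is *full* when $c_v$ variables have been placed on it. A set is full when all its values are. A sentinel value $d+1$ is never full or closed.

```
close every value of capacity 0
for i = 1, ..., n do
    m_i ← least value ≥ a_i that is not closed
    h_i ← least value ≥ a_i that is not full
    if h_i ≤ b_i then place x_i on h_i else reject x_i
    close every v ≤ b_i such that [v, b_i] is full
```

**Algorithm 1:** The sweep with capacities $c$

Closed values are full, so $m_i\le h_i$.

**Lemma 2.** *Every $v\in[a_i,m_i)$ lies in an interval $H$ that is full before step $i$ and contains the domain of every variable placed on it.*

*Proof.* If $c_v=0$, take $H=\{v\}$. Otherwise $v$ was closed at some step $j<i$. Let $H=[s,b_j]$ be the longest full interval ending at $b_j$ at that moment. The variables placed on $H$ have indices at most $j$, and hence upper bounds at most $b_j$. None has a lower bound below $s$, since it would not have passed over the non-full value $s-1$. □

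**Lemma 3.** *If $m_i\le b_i$, then $x_i$ is placed. Moreover, the placed variables can be rearranged within their domains so that $x_i$ is on $m_i$ and the number of variables on each value is unchanged.*

*Proof.* Let $z>m_i$ be such that $[m_i,z)$ is full before step $i$. As $m_i$ is not yet closed, its capacity is positive. So there is a last variable $x_j$ placed on $[m_i,z)$, and $j<i$. If $b_j<z$, step $j$ would have closed $m_i$. Hence

$$m_i\le h_j<z\le b_j. \tag{1}$$

If $x_i$ were rejected, we could take $z=b_i+1$ and obtain $b_j>b_i$, contrary to the ordering. So $x_i$ is placed.

Now let $z$ be the position of $x_i$, initially $h_i$. While $z>m_i$, swap $x_i$ with the variable $x_j$ given by (1). Both stay in their domains, and $x_i$ moves down. No value below its new position has been disturbed, so we can continue until $x_i$ reaches $m_i$. □

### 4.1 The Upper Bound Constraint (*ubc*)

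Run the sweep with $c=u$.

**Lemma 4.** *If a variable is rejected, the ubc has no solution. Otherwise $\min U(x_i)=m_i$ for every $i$.*

*Proof.* No solution gives $x_i$ a value below $m_i$, since other variables exhaust the capacity of the interval $H$ of Lemma 2. If $x_i$ is rejected, then $m_i>b_i$ by Lemma 3, so there is no solution. If no variable is rejected, Lemma 3 gives a support for each $(x_i,m_i)$. □

### 4.2 The Lower Bound Constraint (*lbc*)

Run the sweep with $c=l$. Then, for $i=n,\dots,1$, *mark* $x_i$ if it was rejected or if $h_i\ge a_j$ for some marked $x_j$ with $j>i$. This scan only needs to remember the least lower bound of a marked variable. It replaces the data structures for stable and potentially stable sets in [10].

**Lemma 5.** *If some value of $D$ is not full at the end, the lbc has no solution. Otherwise $\min L(x_i)$ is $a_i$ if $x_i$ is marked, and $m_i$ if it is not.*

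*Proof.* Let $T\subseteq D$ consist of the values that, at the end, are not full or hold an unmarked variable. We claim that no marked variable has a value of $T$ in its domain. Otherwise, fix such a value $v$ and let $x_j$ be the marked variable of largest index whose domain contains it.

- If $v$ was full before step $j$, then every variable on $v$ precedes $x_j$ and is marked because of it. This contradicts $v\in T$.
- If not, then $x_j$ was placed with $h_j\le v$. Its mark comes from a marked $x_k$ with $k>j$ and $a_k\le h_j\le v\le b_j\le b_k$. This contradicts the choice of $j$.

Thus only unmarked variables can take values in $T$. They are all placed on $T$, so they number at most $\sum_{v\in T}l_v$. If some value is not full, the inequality is strict and there is no solution. In any case every unmarked variable is *needed*: the other variables cannot meet the lower bounds without it.

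Now suppose that all values are full. Then the placed variables meet the lower bounds, and the rejected ones may take any values in their domains.

Let $x_i$ be marked. If it is placed, its place lies in the domain of a later marked variable, which can take it over. If that variable vacates a place, we repeat. Indices increase, so we end at a rejected variable. The lower bounds are now met without $x_i$, and so $a_i\in L(x_i)$.

Let $x_i$ be unmarked. It is placed, so $m_i\le b_i$, and Lemma 3 gives $m_i\in L(x_i)$. Suppose that a solution gives $x_i$ a value $v<m_i$, and take $H\ni v$ from Lemma 2. In this solution, return the variables that the sweep placed on $H$ to their places. They move only within $H$, and they meet its lower bounds by themselves. So $x_i$ is not needed, a contradiction. □

*Example 3.* In Example 1, the sweep with $c=l$ gives $m=(2,1,3,4,4,4)$ and rejects only $x_4$. The scan marks $x_4$, $x_3$, and $x_1$. The new lower bounds are $(2,1,2,2,4,4)$.

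### 4.3 The Complete Algorithm

We use the following result of Gabow and Tarjan [3]. On a random access machine, $q$ union and find operations on $k$ elements take $O(q+k)$ time, provided that the unions follow the edges of a tree given in advance. Taking the tree to be a path gives the same bound for deletions and successor or predecessor queries in a subset of $[1,k]$.

**Theorem 3.** *After $O(d)$ preprocessing that depends only on $l$ and $u$, a gcc with interval domains can be made bounds consistent, or found to have no solution, in time $O(t+n)$ on a random access machine. Here $t$ is the time to sort the bounds of the domains.*

*Proof.* Apply Lemmas 4 and 5 and their mirror images, all to the input domains. Fail if either half has no solution. Otherwise, by Theorem 1, $U(x)$ and $L(x)$ are nested nonempty sets and $G(x)$ is the smaller one. Hence

$$\min G(x)=\max\{\min U(x),\min L(x)\},\qquad \max G(x)=\min\{\max U(x),\max L(x)\}.$$

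Replace each domain by $[\min G(x),\max G(x)]$. No solution is lost, so every new bound keeps its support.

It remains to implement a sweep in time $O(n)$. We use partial sums and blocks of values, as in [10]. For $c=l$ and $c=u$, precompute the partial sums of $c$ and, for each value, the nearest values of positive capacity in both directions. Using the sorted bounds, cut $D$ before every $a_i$ and after every $b_i$. This gives at most $2n+1$ blocks, each with a capacity computable in constant time.

Values of capacity zero are always full and closed. Since every domain is a union of blocks, the other values of a block fill from left to right and are all closed at the same step. It is therefore enough to store the remaining capacity of each block, the set of non-full blocks, and the set of non-closed blocks.

One successor query finds the block of $m_i$, and $m_i$ is its first value of positive capacity (or the sentinel, if there is no such block). Another finds the block of $h_i$, which decides all comparisons of $h_i$ with domain bounds. For the closing step, find the last non-full block up to $b_i$, and delete the non-closed blocks after it up to $b_i$. If there is no such non-full block, start from the first block.

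Each block leaves each set at most once. There are thus $O(n)$ deletions and queries, which take $O(n)$ time by [3]. The marking scan also takes $O(n)$ time. □

## 5 Conclusions

The decomposition theorem for the *gcc* rests on one fact: a variable assigned to an overused value can be changed freely without violating a lower bound. This gives the characterization of supports and the sufficiency of one iteration, for both bounds and domain consistency. For interval domains, the $O(t+n)$ bound then follows from the analysis of one greedy sweep and a backward scan.
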